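# A Sharp Smoothness Threshold for the Memoryless Modified Symmetric Rank-One Method on Pseudoconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract: Problem statement:** The scaled Memoryless Modified Symmetric Rank-One (MMSR1) method of Modarres, Abu Hassan and Leong converges globally on uniformly convex functions. We determine when this extends to pseudoconvex functions with a compact initial level set. **Approach:** Smoothness is measured by the Gevrey order $\gamma$, a scale between analytic and infinitely differentiable functions. The method is restarted if its update is undefined or not positive definite. **Results:** In every dimension $n\ge2$, with exact or Wolfe line searches, global convergence holds on the whole class if and only if $\gamma\le2$. For each $\gamma>2$ we construct a function of two variables on which the iterates converge to a nonstationary point. With exact line searches, the example applies to every positive definite quasi-Newton method that starts along the negative gradient and satisfies the same modified secant equation. **Conclusion/Recommendations:** The failure is caused by the function-value correction. If the correction is multiplied by a fixed weight in $[0,1)$, four continuous derivatives suffice for convergence on this class under exact or strong Wolfe line searches.

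**Key words:** Symmetric rank-one method, memoryless method, modified quasi-Newton equation, pseudoconvex function, Gevrey class, counterexample

## INTRODUCTION

This study concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth, with gradient $g$ and Hessian $G$. A Quasi-Newton (QN) method takes steps $x_{k+1}=x_k+\beta_kp_k$ along $p_k=-H_kg_k$. Its matrices ordinarily satisfy $H_{k+1}y_k=s_k$, where $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Wei *et al.* [17] corrected $y_k$ by a term containing function values. Modarres *et al.* [11] combined this correction with the optimally scaled Symmetric Rank-One (SR1) update of Wolkowicz [18]. They proved that the resulting MMSR1 method converges globally and R-linearly on uniformly convex functions. Related methods reach wider classes of functions by changing the secant equation or the direction [7, 12, 19]. We ask how far global convergence extends for the MMSR1 direction itself. Pseudoconvex functions [9] are a natural test, because their level sets are convex and their stationary points are minimizers.

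The closest negative results concern the ordinary secant equation. Powell [13], Dai [3] and Mascarenhas [10] constructed nonconvex functions on which BFGS iterates approach a cycle. In the planar example of Diao [4], the iterates escape to infinity. Liu *et al.* [8] showed that DFP with Wolfe steps can circle indefinitely on a uniformly convex function, and found the sharp Hölder exponent of the Hessian for this failure in the plane. In none of these examples do the iterates converge. On the positive side, Powell [14] proved that $\liminf\|g_k\|=0$ for DFP, and hence for BFGS, on $C^2$ functions of two variables with bounded level sets, when each line search finds the first local minimizer.

We show that the modified equation loses this last guarantee. The iterates can converge to a nonstationary point of a pseudoconvex function, although every step ends at the unique minimizer on its line. We also find the exact Gevrey order that prevents failure of MMSR1 on pseudoconvex functions with a compact initial level set.

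## MATERIALS AND METHODS

**Modified QN equation:** Put $\Delta_k=f(x_k)-f(x_{k+1})$. For a fixed weight $\theta\in[0,1]$, let

$$\tilde y_k=y_k+\theta\,\frac{2\Delta_k+(g_k+g_{k+1})^Ts_k}{\|s_k\|^2}\,s_k. \tag{2}$$

The modified equation is $H_{k+1}\tilde y_k=s_k$. The method of [11] has $\theta=1$, and $\theta=0$ gives the ordinary equation. From (2),

$$s_k^T\tilde y_k=(1-\theta)s_k^Ty_k+2\theta\,(\Delta_k+g_{k+1}^Ts_k). \tag{3}$$

**Scaling factor:** Omitting the index $k$, the update of [11] is

$$H_{k+1}=\lambda I+\frac{(s-\lambda\tilde y)(s-\lambda\tilde y)^T}{\tilde y^T(s-\lambda\tilde y)},\qquad 
\lambda=\frac{s^Ts}{s^T\tilde y}-\left(\frac{(s^Ts)^2}{(s^T\tilde y)^2}-\frac{s^Ts}{\tilde y^T\tilde y}\right)^{1/2}. \tag{4}$$

Write $\ell=\|s\|$, $t=s/\ell$, $y^\perp=y-(t^Ty)t$ and $r=-t^Tg_{k+1}$. The next lemma expresses (4) through the angle between $s$ and $\tilde y$; compare [16].

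**Lemma 1:** Suppose that $s^T\tilde y>0$ and $y^\perp\ne0$. Put $\mathbf e=y^\perp/\|y^\perp\|$ and define $\tau\in(0,1)$ by

$$\frac{2\tau}{1-\tau^2}=\frac{s^T\tilde y}{\ell\|y^\perp\|}. \tag{5}$$

Then $H_{k+1}$ is positive definite, and $-H_{k+1}g_{k+1}$ is a positive multiple of

$$-g_{k+1}+\kappa(t-\tau\mathbf e),\qquad \kappa=\frac{(1-\tau^2)X}{\tau^2(1+\tau^2)},\qquad X=r+\tau\mathbf e^Tg_{k+1}. \tag{6}$$

**Proof:** By (5), $\tilde y=\|\tilde y\|\,(2\tau t+(1-\tau^2)\mathbf e)/(1+\tau^2)$. Hence

$$\lambda=\frac{\tau\ell}{\|\tilde y\|},\qquad s-\lambda\tilde y=\ell\,\frac{1-\tau^2}{1+\tau^2}(t-\tau\mathbf e),\qquad \tilde y^T(t-\tau\mathbf e)=\tau\|\tilde y\|.$$

Substitution in (4) gives $H_{k+1}/\lambda=I+\frac{1-\tau^2}{\tau^2(1+\tau^2)}(t-\tau\mathbf e)(t-\tau\mathbf e)^T$. ∎

**Description of algorithm:**

**MMSR1 algorithm with weight $\theta$:**

- Choose $x_0$ and set $p_0=-g_0$. Stop whenever $g_k=0$.
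- Find $x_{k+1}=x_k+\beta_kp_k$ by a line search.
- If $s_k^T\tilde y_k>0$ and $y_k^\perp\ne0$, set $p_{k+1}=-H_{k+1}g_{k+1}$. Otherwise restart with $p_{k+1}=-g_{k+1}$.

The restart covers only the cases in which (4) is undefined or not positive definite. A step is *exact* if it minimizes $f$ on the search ray. It is a *Wolfe* step if, for fixed $0<\delta_1<\delta_2<1$,

$$\Delta_k\ge-\delta_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\delta_2\,g_k^Ts_k. \tag{7}$$

It is a *strong Wolfe* step if also $|g_{k+1}^Ts_k|\le\delta_2|g_k^Ts_k|$.

**Function classes:** For $\gamma\ge1$, the Gevrey class $\mathcal G^\gamma$ consists of the functions $f\in C^\infty(\mathbb R^n)$ that satisfy, on each compact set and for some $C$,

$$|\partial^\alpha f|\le C^{|\alpha|+1}(|\alpha|!)^\gamma\quad\text{for all }\alpha.$$

These classes increase with $\gamma$, and $\mathcal G^1$ is the class of real analytic functions. They are closed under products and under quotients with nonvanishing denominators. For $\gamma>1$ they contain cutoff functions [15].

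A function is *pseudoconvex* on an open convex set $D$ if $g(x)^T(x'-x)\ge0$ implies $f(x')\ge f(x)$ for $x,x'\in D$.

We use two classical inequalities [2] for a polynomial $Q$ of degree at most $N$:

- Markov's inequality: $\max_{[0,h]}|Q'|\le 2N^2h^{-1}\max_{[0,h]}|Q|$.
- Bernstein's inequality: $|Q'(0)|\le Nh^{-1}\max_{[-h,h]}|Q|$.

## RESULTS

**Convergence result:** We replace uniform convexity by the following conditions.

**Assumptions:**

(i) The level set $\Omega=\{x: f(x)\le f(x_0)\}$ is compact and lies in an open convex set $D$.

(ii) The function $f$ is pseudoconvex on $D$.

Thus $\Omega$ is convex, and every stationary point in $\Omega$ is a global minimizer.

**Theorem 1:** Let the Assumptions hold, and suppose that either

(a) $\theta=1$, $f\in\mathcal G^2$ and every step is exact or Wolfe; or

(b) $0\le\theta<1$, $f\in C^4$ and every step is exact or strong Wolfe.

Then the algorithm stops at a minimizer, or $f(x_k)\to\min f$ and $\|g_k\|\to0$.

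The proof shows that a failing path has finite length, and then that finite length is impossible. The idea of playing slowly turning directions against a bounded level set is due to Gilbert and Nocedal [5].

Until the end of the proof, suppose that $f(x_k)\downarrow\bar f>\min f$. Fix $f_-\in(\min f,\bar f)$ and put $S=\{x\in\Omega:f(x)\ge f_-\}$. On $S$, the norm $\|g\|$ is bounded above and away from zero. All indices are taken sufficiently large. The notation $U\lesssim V$ means $U\le CV$, with $C$ independent of the indices.

Let $\sigma_k=-t_k^Tg_k>0$. Both line searches give $r_k\le\delta_2\sigma_k$. Since $g$ is Lipschitz on $\Omega$, both also give the standard bound $\Delta_k\gtrsim\sigma_k^2$. Hence $\sigma_k\to0$, and restarts eventually cease. Put

$$a_k=\log(1/\sigma_k),\qquad \varepsilon_k=\sigma_k+\sigma_{k+1}.$$

**Lemma 2:** We have $X_k\neq0$ and

$$\tau_k+|r_k|+\|t_{k+1}-\operatorname{sign}(X_k)t_k\|\lesssim\sigma_{k+1},\qquad 0<s_k^T\tilde y_k\lesssim\sigma_{k+1}\ell_k\|y_k\|. \tag{8}$$

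**Proof:** By (6),

$$\sigma_{k+1}\ge\frac{\|g_{k+1}\|^2+|\kappa X|}{\|g_{k+1}\|+2|\kappa|}.$$

Therefore $|\kappa|\to\infty$, and $\sigma_{k+1}\gtrsim|\kappa|^{-1}+|X|\ge2\sqrt{X/\kappa}\ge2\tau$. The claims now follow from (5) and (6). ∎

For $x\in S$ and a unit vector $t$, define

$$\psi=t^Tg,\qquad \xi=Gt,\qquad b=g^T\xi/\|g\|^2.$$

A prime denotes differentiation in $x$ along $t$. Thus $g'=\xi$ and $(\log\|g\|)'=b$.

**Lemma 3:** Uniformly in $x\in S$ and unit vectors $t$,

$$\psi'\ge-C(\|\xi\|+|\psi|)\,|\psi|, \tag{9}$$

$$\|\xi-bg\|+\|\xi'-2b\xi\|\lesssim(|\psi'|+|\psi|)^{1/2}. \tag{10}$$

**Proof:** For $x\in D$ with $g\neq0$ and any $t\in\mathbb R^n$, put $\alpha=t^Tg/\|g\|^2$ and

$$P(x,t)=(t-\alpha g)^TG(t-\alpha g).$$

By pseudoconvexity, $x$ is a local minimizer along any direction orthogonal to $g$. Hence $P\ge0$. On the compact set $S\times\{\|t\|=1\}$, expansion and differentiation give

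$$P=\psi'-2b\psi+O(\psi^2),\qquad \nabla_tP=2(\xi-bg)+O(|\psi|),\qquad \nabla_xP=\xi'-2b\xi+O(|\psi|).$$

The first identity proves (9).

The function $P$ is $C^2$. For a small fixed $c>0$ and every $v$ in the compact set,

$$0\le P(v-c\nabla P(v))\le P(v)-\tfrac c2\|\nabla P(v)\|^2.$$

This gives Glaeser's inequality $\|\nabla P\|^2\lesssim P$ [6], and (10) follows. ∎

Let $\psi_k(u)$ and $\xi_k(u)$ denote $\psi$ and $\xi$ at $x=x_k+ut_k$ with $t=t_k$, for $0\le u\le\ell_k$. Put

$$\zeta_k(u)=\psi_k(\ell_k)-\psi_k(u),\qquad \Gamma_k=\max_u\,(\|\xi_k\|+|\psi_k|)\lesssim1.$$

Then $\zeta_k(\ell_k)=0$ and $\zeta_k(0)=\sigma_k-r_k\ge(1-\delta_2)\sigma_k$.

The Gevrey condition enters through one estimate. If $f\in\mathcal G^2$, then on any line in a fixed bounded set, the Taylor polynomial of $\psi$ of degree $N-1$ has error at most $C(CNh)^N$ within distance $h$ of its center. Thus, for some $c_0>0$,

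$$\text{the Taylor error is }O(e^{-N})\text{ whenever }h\le c_0/N. \tag{11}$$

**Lemma 4:** The $k$th step lies in $S$, and

$$|\psi_k|\lesssim\varepsilon_k,\qquad|\psi_k'|\lesssim\varepsilon_k^{1/2}, \tag{12}$$

$$\sigma_k\lesssim a_k^3\,\Gamma_k\ell_k\sigma_{k+1}. \tag{13}$$

In case (b), the factor $a_k^3$ can be omitted. In case (a),

$$\int_0^{\ell_k}|\zeta_k|\lesssim\sigma_{k+1}\ell_k^2,\qquad |\psi_k|\lesssim\sigma_{k+1}\ \text{ on }[\ell_k/2,\ell_k]. \tag{14}$$

**Proof:** We omit the index $k$ where possible. Consider a terminal part of the step that lies in $S$. There (9) gives $\zeta'\le C\Gamma(|\zeta|+|r|)$. Apply Gronwall's inequality on intervals where $\zeta$ has one sign, and use $\zeta(\ell)=0$. For $v\le u$ in this part, we obtain

$$\zeta(v)\ge-C\Gamma|r|\ell,\qquad \zeta(u)\le C\,(|\zeta(v)|+\Gamma|r|\ell). \tag{15}$$

In particular $\psi=-r-\zeta\le C\sigma_{k+1}$, so $f\ge\bar f-C\sigma_{k+1}>f_-$ on this part. By continuity, the whole step lies in $S$. The lower bound in (15), and the upper bound with $v=0$, give $|\psi|\lesssim\varepsilon$.

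By (3),

$$s^T\tilde y=(1-\theta)\ell\zeta(0)+2\theta\int_0^\ell\zeta=\int_0^\ell\big((1-\theta)\ell+2\theta u\big)\psi'(u)\,du. \tag{16}$$

If $\ell<\sqrt\varepsilon$, then (8) and (16) show that a weighted mean of $\psi'$ over the step is $O(\varepsilon)$. If $\ell\ge\sqrt\varepsilon$, the mean of $\psi'$ over any subinterval of length $\sqrt\varepsilon$ is $O(\sqrt\varepsilon)$. Since $\psi''$ is bounded, (12) follows in either case.

Next, (8), (15), (16) and $\|y\|\le\Gamma\ell$ give

$$(1-\theta)\ell\zeta(0)+2\theta\int_0^\ell|\zeta|\lesssim\Gamma\sigma_{k+1}\ell^2. \tag{17}$$

This settles case (b). In case (a), it gives the first part of (14). The second part follows from (15) by averaging over $v\in[0,\ell/2]$.

It remains to prove (13) in case (a). Take $N=\lceil2a_k\rceil$ and $h=\min\{\ell,c_0/N\}$, so that $h\gtrsim\ell/N$. Let $Q$ be the Taylor polynomial of $\zeta$ at $0$ of degree $N-1$. By Markov's inequality, $|Q|$ is at least half its maximum on a subinterval of $[0,h]$ of length $h/(4N^2)$. Since $e^{-N}\le\sigma_k^2$, estimate (11) yields

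$$\int_0^\ell|\zeta|\ge h\left(\frac{\zeta(0)}{8N^2}-C\sigma_k^2\right)\gtrsim\frac{\ell\sigma_k}{a_k^3}.$$

Together with (17), this proves (13). ∎

Call $K$ a *record* if $\sigma_j\le\sigma_K$ for all $j\ge K$. There are infinitely many records, because $0<\sigma_k\to0$.

**Lemma 5:** For every sufficiently large record $K$,

$$\ell_K\gtrsim a_K^{-3},\qquad \sum_{j\ge K}\ell_j<\infty,\qquad\sum_{j\ge K}\sigma_j\le e^{-a_K/5},$$

and $X_j<0$ for at most one $j\ge K$.

**Proof:** Write $a=a_K$ and $d=\operatorname{diam}\Omega$. By (13), $\Gamma_K\ell_K\gtrsim a^{-3}$. Hence $\ell_K\gtrsim a^{-3}$ and, by (12), $\max\|\xi_K\|\gtrsim a^{-3}$.

We prove by induction on $J\ge K$ that $\sum_{j=K}^J\ell_j\le5d$. This is clear for $J=K$. Assume it for $J$. The constants below are independent of $K$ and $J$.

*The slopes have a small sum.* Fix an integer $A\ge a$, and call $j\in[K,J]$ *long* if $\ell_j\ge cA^{-3}$. There are $O(A^3)$ long indices. If $c$ is small enough, (13) shows that every other $j\in[K,J]$ with $a_j\le A$ satisfies $a_{j+1}\le a_j-1$.

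All the $a_j$ are positive. Starting from an index with $a_j\le A$, we therefore reach a long index or $J+1$ within $A$ steps. So only $O(A^4)$ indices in $[K,J+1]$ have $a_j\le A$. For large $a$, it follows that

$$\sum_{j=K}^{J+1}\sigma_j^{1/4}\le C\sum_{A\ge a}A^4e^{-A/4}\le e^{-a/5}. \tag{18}$$

*The quantity $b$ stays away from zero.* By (10) and (12), on step $j$ we have

$$\xi=bg+O(\varepsilon_j^{1/4}),\qquad \|\xi'\|\lesssim\|\xi\|+\varepsilon_j^{1/4}.$$

By (8), $\xi_{j+1}(0)=\operatorname{sign}(X_j)\,\xi_j(\ell_j)+O(\sigma_{j+1})$. The steps $K,\dots,J$ have total length at most $5d$. Gronwall's inequality and (18) therefore give, at every point of these steps,

$$\max\|\xi_K\|\lesssim\|\xi\|+e^{-a/5}.$$

Hence $|b|\gtrsim a^{-3}$ on all of them. The sign of $b$ is constant on each step, and it is multiplied by $\operatorname{sign}(X_j)$ on passing from step $j<J$ to step $j+1$.

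*If $b>0$ on step $j$, then $X_j>0$.* Integrating $g'=bg+O(e^{-a/4})$ gives

$$y_j=\left(\exp\int_0^{\ell_j}b\,du-1\right)g_j+O(\ell_je^{-a/4}).$$

Consequently

$$(y_j^\perp)^Tg_j=y_j^Tg_j+\zeta_j(0)\sigma_j\gtrsim\ell_ja^{-3}.$$

We also have $(y_j^\perp)^Tg_{j+1}=\|y_j^\perp\|^2+(y_j^\perp)^Tg_j$, while $\tau_j^2|(y_j^\perp)^Tg_{j+1}|\lesssim\ell_je^{-2a}$. Thus $(1-\tau_j^2)\,\mathbf e_j^Tg_{j+1}>\|y_j^\perp\|$. By (3), (5) and (6),

$$X_j>r_j+\frac{s_j^T\tilde y_j}{2\ell_j}=\frac{\theta\Delta_j}{\ell_j}+\frac{(1-\theta)(\sigma_j+r_j)}2\ge0.$$

In case (b), the last inequality uses $|r_j|\le\delta_2\sigma_j$.

*Completion of the induction.* A reversal $X_j<0$ can occur only after a step with $b<0$. From then on, $b>0$ on every step up to $J$. So there is at most one reversal, and the steps $K,\dots,J$ form at most two runs without reversal.

By (8) and (18), the directions within a run differ by $O(e^{-a/5})$. Each run lies in $\Omega$ and hence has length at most $2d$. Adding $\ell_{J+1}\le d$ completes the induction. Letting $J\to\infty$ proves the lemma. ∎

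**Proof of Theorem 1:** In case (b), Lemmas 4 and 5 give $\sigma_k\lesssim\ell_k\sigma_{k+1}$ and $\ell_k\to0$. Then $\sigma_k$ eventually increases, which contradicts $\sigma_k\to0$.

In case (a), we bound the growth of the logarithm of a small quantity along a line, in the spirit of Bang's treatment of quasianalytic functions [1]. Put

$$M_k=\sum_{j\ge k}\sigma_j,\qquad A_k=\log(1/M_k),\qquad u_k=\sum_{j\ge k}\ell_j.$$

Then $A_k\uparrow\infty$. Fix a large $k_0$ such that $A_{k_0}\ge2$ and $X_k>0$ for all $k\ge k_0$.

By Lemmas 2 and 5, $x_k\to\bar x$ and $t_k\to\bar t$, with $\|t_k-\bar t\|\lesssim M_{k+1}$. Summing the remaining steps gives $x_k+vt_k=\bar x-(u_k-v)\bar t+O(M_{k+1})$ for $0\le v\le\ell_k$. Hence $\Psi(u)=\bar t^{\,T}g(\bar x-u\bar t)$ satisfies

$$\Psi(u_k-v)=\psi_k(v)+O(M_{k+1}),\qquad\Psi'(u_k-v)=-\psi_k'(v)+O(M_{k+1}). \tag{19}$$

At large records we have $|\Psi(u_K)|\lesssim e^{-a_K/5}$ and $u_K\gtrsim a_K^{-3}$. Since $u_K\to0$, the function $\Psi$ and all its derivatives vanish at $0$.

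We claim that, for a sufficiently large constant $R$,

$$A_{k+1}-A_k\le RA_k\ell_k\qquad(k\ge k_0). \tag{20}$$

Take $R\ge\max\{1,2/c_0,1/\ell_{k_0}\}$ so large that (20) holds for $k_0$. Let $k>k_0$, and assume (20) for the earlier indices. Put $h=1/(RA_k)$ and $N=\lceil A_k\rceil$. Then $h\le c_0/N$ and $u_k+h\le u_{k_0}$. The constants below do not depend on $R$.

First, $|\Psi|\lesssim M_k$ on $[-h,u_k+h]$. We check three ranges.

- On $[-h,0]$, apply (11) with center $0$.
- On $[0,u_k]$, apply (12) and (19).
- If $u_k<u\le u_k+h$, then $u\in[u_{j+1},u_j]$ for some $j$ with $k_0\le j<k$. Put $i=j+1$ if $u\le u_{j+1}+\ell_j/2$, and $i=j$ otherwise. By (12), (14) and (19), $|\Psi(u)|\lesssim M_i$. Moreover $u_i-u_k\le2h$, so the induction hypothesis gives $A_k-A_i\le2$. Thus $M_i\le e^2M_k$.

Now apply (11) and Bernstein's inequality to the Taylor polynomial of $\Psi$ centered at any $u\in[u_{k+1},u_k]$. We obtain $|\Psi'(u)|\lesssim NM_k/h$. By (19), $\max|\zeta_k'|\lesssim RA_k^2M_k$. Since $\zeta_k$ passes from $\zeta_k(0)\gtrsim\sigma_k$ to $0$, estimate (14) gives

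$$\frac{\sigma_k^2}{RA_k^2M_k}\lesssim\frac{\zeta_k(0)^2}{2\max|\zeta_k'|}\le\int_0^{\ell_k}|\zeta_k|\lesssim M_{k+1}\ell_k^2.$$

Therefore

$$A_{k+1}-A_k\le2\sinh\frac{A_{k+1}-A_k}2=\frac{\sigma_k}{\sqrt{M_kM_{k+1}}}\le C\sqrt R\,A_k\ell_k.$$

This proves (20) when $R\ge C^2$.

By (20), $A_k\le A_{k_0}\exp(Ru_{k_0})$ for all $k\ge k_0$, which contradicts $A_k\to\infty$. Hence $f(x_k)\to\min f$ in both cases. Compactness of $\Omega$ then gives $\|g_k\|\to0$. ∎

**Nonconvergence result:** The order $2$ in Theorem 1(a) cannot be increased.

**Theorem 2:** Let $\gamma>2$, $n=2$ and $\theta=1$. In each of the following cases, there are $f\in\mathcal G^\gamma$ and $x_0$ satisfying the Assumptions, and a run of MMSR1 without restarts, such that

$$\sum_k\|s_k\|<\infty\qquad\text{and}\qquad\|g_k\|\ge1\ \text{ for all }k.$$

(a) Every step ends at the unique minimizer on its line. With exact steps, the same iterates are produced by every QN method with $p_0=-g_0$ whose matrices are symmetric positive definite and satisfy $H_{k+1}\tilde y_k=s_k$.

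(b) Every step is a strong Wolfe step, for arbitrarily prescribed $0<\delta_1<\delta_2<1$.

As in [3, 13], we first prescribe the iterates and then interpolate. Fix $\eta>0$ with $2+3\eta\le\gamma$. For a large integer $L$, put

$$h_k=(k+L)^{-1-\eta},\qquad z_0=0,\qquad z_{k+1}=z_k+h_k,\qquad I_k=[z_k,z_{k+1}].$$

We take $L$ so large that $\sum h_k\le1/8$. The interpolation requires a nonnegative function whose mass on $I_k$ is centered very near the left endpoint.

**Lemma 6:** Fix $\rho\in(0,1)$ and $c,C>0$, and let $L$ be sufficiently large. Suppose that

$$c\rho^k\le\mu_k\le C\rho^k,\qquad ch_k^2\le\omega_k\le h_k/10.$$

Then there is a nonnegative $\Phi\in\mathcal G^\gamma(\mathbb R)$, supported in $[-1/4,1/4]$ and positive almost everywhere near each $z_k$, such that

$$\int_{I_k}\Phi=\mu_k,\qquad\int_{I_k}(z-z_k)\Phi(z)\,dz=\mu_k\omega_k\qquad(k\ge0). \tag{21}$$

**Proof:** Let $\Lambda$ be the square of the Fourier transform of a nonzero real even function in $C_c^\infty(\mathbb R)$, normalized so that $\int\Lambda=1$. It is even, nonnegative, analytic and rapidly decreasing, and $|\Lambda^{(i)}|\le C_1^{i+1}$ for all $i$. Choose an even $\chi\in\mathcal G^{1+\eta}$ with $0\le\chi\le1$, equal to $1$ on $[-1/8,1/8]$ and supported in $[-1/4,1/4]$. Put

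$$v_k=(k+L)^{-2-3\eta},\qquad \hat z_k=z_k+\frac{\omega_k}2,\qquad\pi_k=\frac{\omega_k}{h_k-\omega_k}\in[ch_k,1/9],$$

$$U_k(z)=\frac{(1-\pi_k)\mu_k}{v_k}\,\Lambda\!\left(\frac{z-\hat z_k}{v_k}\right)\chi\!\left(\frac{z-\hat z_k}{h_k}\right).$$

The function $U_k$ is positive almost everywhere near $z_k$. Only $U_k$ and $U_{k+1}$ can be nonzero on $I_k$.

Since $\omega_k/v_k\ge c(k+L)^\eta$, the mass of $\Lambda$ outside $[-\omega_k/(2v_k),\omega_k/(2v_k)]$ decreases faster than any power of $k+L$. It is therefore $o(\pi_k)$, uniformly in $k$ as $L\to\infty$. Using the evenness of $\Lambda$ and the identity $(1+\pi_k)\omega_k=\pi_kh_k$, we find that $\sum_jU_j$ falls short of the two values in (21) by

$$\pi_k\mu_k\,(1+o(1))\qquad\text{and}\qquad\pi_k\mu_kh_k\left(\tfrac12+o(1)\right).$$

The missing mass is positive, and its required center is $\check z_k=z_k+h_k(\frac12+o(1))$. Let $V_k$ be the multiple of $\chi((z-\check z_k)/h_k)$ with exactly this mass. It is supported inside $I_k$. Hence $\Phi=\sum_k(U_k+V_k)$ is nonnegative and satisfies (21).

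Now fix $L$. Leibniz's rule gives

$$|(U_k+V_k)^{(i)}|\le C_2^{i+1}\frac{\rho^k}{v_k}\left(\frac1{v_k}+\frac{i^{1+\eta}}{h_k}\right)^{i}\le C_3^{i+1}\rho^k\,(k+L+i)^{(2+3\eta)(i+1)}.$$

Choose $\epsilon>0$ with $\rho e^\epsilon<1$, and use $x^p\le(p/\epsilon)^pe^{\epsilon x}$. Summing over $k$ shows that every differentiated series converges uniformly, and that $|\Phi^{(i)}|\le C_4^{i+1}(i!)^{2+3\eta}$. ∎

**Proof of Theorem 2:** Put $\nu=0$ in case (a) and $\nu=\delta_1$ in case (b). Let $\rho=\nu+(1-\nu)/100$. The constants in the estimates below are independent of $k$ and of large $L$.

*Points and gradients.* Starting from $m_0=1$ and $w_0=0$, define

$$m_{k+1}=m_k+2(\rho-\nu)\rho^k,\qquad q_k=m_k-2\rho^k,\qquad w_{k+1}=w_k-m_kh_k,\qquad d_k=1-z_k,$$

$$x_k=(z_k,w_k)^T,\qquad g_k=(q_k,1)^T/d_k.$$

Then $1\le m_k<2$ and $q_{k+1}=m_k-2\nu\rho^k$. The steps $s_k=h_k(1,-m_k)^T$ have summable lengths, $\|g_k\|\ge1$ and $s_0=-h_0g_0$. Also,

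$$g_k^Ts_k=-\frac{2\rho^kh_k}{d_k},\qquad g_{k+1}^Ts_k=-\frac{2\nu\rho^kh_k}{d_{k+1}}. \tag{22}$$

We have $1+m_kq_{k+1}\ge1+m_k^2-2\nu m_k\ge2(1-\nu)$. Hence

$$Y_k:=(m_k,1)\,y_k=\frac{(1+m_kq_{k+1})h_k}{d_kd_{k+1}}+\frac{2(1-\nu)m_k\rho^k}{d_k}$$

satisfies $h_k\lesssim Y_k\le5$. In the notation of Lemma 1, it follows that

$$\mathbf e_k=\frac{(m_k,1)^T}{\sqrt{1+m_k^2}},\qquad\ell_k\|y_k^\perp\|=h_kY_k.$$

Moreover $r_k\ge0$, and $\mathbf e_k^Tg_{k+1}$ is positive and at least $(1-\nu)r_k$. The next step $s_{k+1}$ is a positive multiple of $t_k-T_k\mathbf e_k$, where

$$T_k=\frac{m_{k+1}-m_k}{1+m_km_{k+1}},\qquad \rho^k\lesssim T_k\le\frac{(1-\nu)\rho^k}{100}.$$

*Function values.* Regard $\tau\in(0,1)$ as a variable in (6). Then $\kappa>0$, and the direction (6) is a positive multiple of $t_k-T(\tau)\mathbf e_k$, where

$$T(\tau)=\frac{\mathbf e_k^Tg_{k+1}+\kappa\tau}{r_k+\kappa}.$$

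As $\tau\to0$, we have $\kappa\to\infty$ and $T(\tau)\to0$. Also $T(T_k)\ge T_k$, because $\mathbf e_k^Tg_{k+1}\ge T_kr_k$. So there is $\tau_k\in(0,T_k]$ with $T(\tau_k)=T_k$. Define

$$E_k=\frac{h_kY_k\tau_k}{1-\tau_k^2},\qquad\Delta_k=E_k-g_{k+1}^Ts_k,\qquad f_0=0,\qquad f_{k+1}=f_k-\Delta_k.$$

Then $\Delta_k>0$, $s_k^T\tilde y_k=2E_k>0$, and (5) holds with $\tau=\tau_k$. On any function with the values $f_k$ and gradients $g_k$ at the points $x_k$, the algorithm therefore produces the prescribed directions without restarting.

The bounds on $Y_k$ and $T_k$ give

$$0<E_k\le(1-\nu)\rho^kh_k/10. \tag{23}$$

If $\nu=0$, the secant equation gives $\tilde y_k^Tp_{k+1}=-s_k^Tg_{k+1}=0$. Hence

$$2E_k=T_kh_kY_k\gtrsim\rho^kh_k^2\qquad(\nu=0). \tag{24}$$

*The objective function.* Near the path we seek $f(z,w)=(F(z)+w)/(1-z)$, with $F$ convex. Its gradient is $(F'(z)+f,1)^T/(1-z)$, so we need

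$$F(z_k)=d_kf_k-w_k,\qquad F'(z_k)=q_k-f_k.$$

Integration by parts shows that these conditions hold if $F(0)=0$, $F'(0)=-1$ and $F''$ satisfies (21) with

$$\mu_k=2(1-\nu)\rho^k+\Delta_k,\qquad \mu_k\omega_k=d_k\Delta_k-2\nu\rho^kh_k=d_kE_k+\frac{2\nu\rho^kh_k^2}{d_{k+1}}.$$

By (22) and (23), $\mu_k$ is comparable to $\rho^k$, and $\omega_k\le h_k/20+O(h_k^2)\le h_k/10$. The lower bound $\omega_k\gtrsim h_k^2$ is immediate if $\nu>0$, and follows from (24) if $\nu=0$. Thus Lemma 6 supplies $\Phi$.

Choose a convex $W\in\mathcal G^\gamma$ with $W(w)=w$ for $w\ge-1$ and $W(w)\to\infty$ as $w\to-\infty$. Let $F''$ be $\Phi$ plus two nonnegative Gevrey bumps, one in each component of $\{1/4<|z|<3/8\}$. Take the bumps so large that $F(z)>-\min W$ for $|z|\ge1/2$. Finally, choose a positive $Z\in\mathcal G^\gamma$ with $Z(z)=1-z$ for $|z|\le1/2$, and set

$$f(z,w)=\frac{F(z)+W(w)}{Z(z)}. \tag{25}$$

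This function lies in $\mathcal G^\gamma$. It has the prescribed values and gradients, since $0\le z_k\le1/8$ and $w_k\ge-1/4$.

The set $\Omega=\{F+W\le0\}$ is compact and lies in $D=\{|z|<1/2\}$. For $x\in D$, the convex function

$$(z,w)\mapsto F(z)+W(w)-f(x)(1-z) \tag{26}$$

vanishes at $x$, and its gradient there is a positive multiple of $g(x)$. So it is nonnegative at every $x'\in D$ with $g(x)^T(x'-x)\ge0$, which means $f(x')\ge f(x)$. The Assumptions hold.

*Line searches.* In case (a), $g_{k+1}^Ts_k=0$. Along the search line, the function (26) with $x=x_{k+1}$ is convex, and it is stationary and locally strictly convex at $x_{k+1}$. Outside $D$ we have $f>0$. Hence $x_{k+1}$ is the unique minimizer of $f$ on the line. Any method described in (a) then takes a descent direction orthogonal to $\tilde y_k\neq0$. In the plane this direction is unique up to a positive factor, so by induction the method produces the same iterates.

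In case (b), (22) gives

$$\frac{g_{k+1}^Ts_k}{g_k^Ts_k}=\frac{\delta_1d_k}{d_{k+1}}\in[\delta_1,\delta_2]$$

for large $L$. Also $\Delta_k>-g_{k+1}^Ts_k\ge-\delta_1g_k^Ts_k$. These are the strong Wolfe conditions. ∎

**Corollary 1:** Fix $n\ge2$, $\gamma\ge1$ and $\theta=1$. Fix exact, Wolfe or strong Wolfe line searches. Then every run of MMSR1, for every $f\in\mathcal G^\gamma$ and $x_0$ satisfying the Assumptions, reaches or approaches the minimum value if and only if $\gamma\le2$.

**Proof:** For $\gamma\le2$, apply Theorem 1(a). For $\gamma>2$, apply Theorem 2. If $n>2$, add the squared norm of the remaining variables to the numerator of (25), and start these variables at zero. ∎

## DISCUSSION

The construction gives an informal explanation of the exponent $2$. For the direction to remain almost orthogonal to the gradient, the change of slope on a step of length $\ell_k$ must be concentrated within a distance of order $\ell_k^2$ from its start. A function of Gevrey order $\gamma$ and size $\rho^k$ can vary on the scale $k^{-\gamma}$. This permits steps of length about $k^{-\gamma/2}$, whose sum is finite exactly when $\gamma>2$.

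The ordinary secant equation records only the total change of slope, so such concentration does not affect it. By (3), every weight $\theta<1$ retains a fixed share of that total. Accordingly, by Theorem 1(b), the method with any weight $\theta\in[0,1)$ converges on the functions of Theorem 2 under exact or strong Wolfe steps.

Theorem 2(a) also covers the full and limited memory BFGS methods based on (2) with $\theta=1$ and $H_0=I$. This includes the memoryless BFGS method used for comparison in [11]. Powell's two-variable theorem [14] therefore does not extend to these methods.

Theorem 1 gives no rate of convergence, and its part (b) does not cover weak Wolfe steps. Theorem 2 concerns a particular starting point and, in part (b), particular admissible steps. It does not assert that failure is typical.

## CONCLUSION

On pseudoconvex functions with a compact initial level set in dimension at least two, MMSR1 with exact or Wolfe steps is guaranteed to converge up to Gevrey order $2$, and for no larger order. The guarantee includes all real analytic functions in this class. It uses a restart only when the update is undefined or not positive definite. Above the threshold, the iterates can converge to a nonstationary point while every update remains positive definite. Under exact or strong Wolfe steps, any fixed weight $\theta\in[0,1)$ restores convergence for all $C^4$ functions in the class.
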